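# Speeding Up HMM Decoding and Training: A Short Proof by Counting Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the speedups obtained by Mozes, Weimann and Ziv-Ukelson for discrete time-independent hidden Markov models. Assume unit-cost arithmetic, $k$ states, and a sequence of length $n$ given in compressed form with ratio $r$. Apart from the cost of a table of matrices, the speedup over Viterbi's algorithm is $\Omega(r)$ for byte pair encoding and $\Omega(r/\log 2r)$ for run-length encoding. For LZ78 over a fixed alphabet it is $\Omega(\frac{\log n}{k})$, table included. There is no asymptotic slowdown for any $k$. One exact count gives all the decoding bounds. One backward substitution transfers them to an iteration of Viterbi or Baum-Welch training, with the table rebuilt in each iteration.

**Key words:** HMM, Viterbi, Baum-Welch, compression, straight-line programs

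## 1 Introduction

A hidden Markov model (HMM) explains an observed sequence by a path of hidden states. *Decoding* asks for the most probable path, and *training* fits the model to the sequence. For $k$ states and $n$ observations, Viterbi's algorithm (VA) [12] and an iteration of Baum-Welch training [1] each take $O(k^2n)$ time.

Mozes, Weimann and Ziv-Ukelson [8] reduced this time by computing one matrix for each of a set of repeated substrings. They found these substrings by byte pair encoding (BPE), run-length encoding (RLE) or LZ78 parsing. The journal version, with Lifshits [6], adds straight-line programs and a Four Russians argument. Sand et al. [10] applied repeated pair replacement to the forward algorithm, and Terhorst et al. [11] exploited long runs in training.

Two parts of the proof in [8] need machinery of their own. To avoid a slowdown for large $k$, a second LZ78 algorithm prunes a trie and greedily parses the input again, and a lemma bounds the number of new pieces. For Baum-Welch, forward and backward vectors are combined with a table of size $O(k^4)$ for each repeat, with details postponed to the full version. We replace each part by a short argument that applies to all three schemes.

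**Our results.** Let $X\in\Sigma^n$ be given in compressed form, as $n'$ BPE symbols, runs or LZ-words, and let $r=n/n'$. As in [8], arithmetic has unit cost and compression is done beforehand. For training, we assume that $X$ has positive probability.

**Theorem 1.** *The probability of a most probable path, the probability of $X$, and one iteration of either Viterbi or Baum-Welch training can each be computed in time*

1. *$O(k^2n'+k^3g)$, for BPE with $g$ pair rules;*
2. *$O(k^2n'\log 2r+k^3|\Sigma|\log n)$, for RLE;*
3. *$O(k^3n')$, which is $O(k^3n/\log_{|\Sigma|}n)$, for LZ78.*

*In every case the time is also $O(k^2n)$, and a most probable path can be output in $O(n)$ further time. Moreover:*

4. *Given non-overlapping occurrences of a substring of length $\ell$, a Baum-Welch iteration can process them in $O(\ell k^3)$ time plus $O(k^2)$ per occurrence.*

The $k^3$ terms in parts 1 and 2 pay for tables that depend only on the model and on the BPE rules or a bound on $n$. As in [8], they can be built offline for decoding, and are rebuilt in each training iteration.

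Parts 1–3 contain the decoding and Viterbi training bounds of [8], and extend them to Baum-Welch. Part 4 improves its bounds of $O(\ell k^4)$ once and $O(k^4)$ per occurrence.

The four-step framework, the three dictionaries and the threshold $k$ are from [8]. Treating compression schemes as grammars follows [5,6], and the occurrence counts we use appear in [4]. Our backward substitution is reverse-mode differentiation [2,7] in logarithmic form. Its connection with expected counts is explained by Eisner [3], and [9] treats other semirings, including those based on max. We prove everything that we use.

The simplification concerns the theorem as a whole. The basic decoding bounds already had short proofs. So did the worst-case logarithmic speedup, by the Four Russians argument, though that argument gives no bound in terms of $n'$. What we remove is the second LZ78 algorithm with its lemma, and all the training machinery specific to compression.

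**Roadmap.** Section 2 fixes notation, and Section 3 proves the count. Sections 4 and 5 apply it to the three schemes. Section 6 treats training.

## 2 Preliminaries

We assume $n,|\Sigma|\ge2$, and logarithms are binary unless a base is shown. The *parameters* of the model are the initial probabilities $v_0[i]$, the probabilities $P_{ij}$ of moving from state $i$ to state $j$, and the probabilities $e_j(\sigma)$ of emitting $\sigma$ in state $j$. For $X=x_1\cdots x_n$, a path $s=(s_0,\dots,s_n)$ has weight

$$w(s)=v_0[s_0]\prod_{t=1}^{n}P_{s_{t-1}s_t}\,e_{s_t}(x_t). \tag{1}$$

Let $\oplus$ denote either $\max$ or $+$, and put $Z=\bigoplus_s w(s)$. With $\max$, this is the probability of a most probable path. With $+$, it is the probability of $X$.

**The Viterbi and Forward-Backward Algorithms.** Define

$$M(\sigma)_{ij}=P_{ij}e_j(\sigma),\qquad (F\odot G)_{ij}=\bigoplus_h F_{ih}G_{hj}.$$

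By distributivity, $\odot$ is associative and

$$Z=\bigoplus_j\bigl(v_0\odot M(x_1)\odot\cdots\odot M(x_n)\bigr)[j]. \tag{2}$$

For $\oplus=+$, these are identities of polynomials in the parameters. For a string $W$, let $M(W)$ be the product of the matrices of its letters, in order.

We call $k^2$ multiplications, with the accompanying $\oplus$ operations, one *unit*. A vector-matrix product costs one unit, and a matrix-matrix product costs $k$ units. Given the letter matrices, VA and the forward algorithm evaluate (2) from the left in $n$ units. The backward algorithm evaluates it from the right, starting from a column of ones.

**The Training Algorithms.** View (1) as a monomial in the parameters. The exponent of $P_{ij}$ counts the transitions from $i$ to $j$, and the exponent of $e_j(\sigma)$ counts the emissions of $\sigma$ in state $j$.

Viterbi training takes these counts for a path of maximum weight. Baum-Welch takes their mean over all paths, weighted by $w(s)$. Both then normalize the counts to obtain new transition and emission probabilities.

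## 3 Counting the Cost of the Decoding Stage

**Definition 1 (Parse Forest).** *A parse forest of $X$ is a sequence of ordered full binary trees whose leaves spell $X$. Leaves are labeled by letters and internal nodes by names. Each name $W$ has one rule $W\to UV$, which gives the labels of the children of every node named $W$. We write $m$ for the number of trees, $g$ for the number of names that occur, and $\lambda(W)$ for the number of nodes labeled $W$.*

All nodes named $W$ spell the same string, whose matrix we also denote by $M(W)$. We store only the $m$ root labels and the $g$ rules, with children before parents.

A set $D$ of names is *closed* if, for every rule $W\to UV$ with $W\in D$, each of $U,V$ is a letter or belongs to $D$. On a parse forest, the framework of [8] takes the following form.

(I) *Dictionary Selection:* let $D$ be the set of names with $\lambda(W)\ge k$.

(II) *Encoding:* for $W\in D$, children first, compute $M(W)=M(U)\odot M(V)$.

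(III) *Parsing:* delete the internal nodes whose names are outside $D$. Call the remaining trees *blocks*.

(IV) *Propagation:* multiply $v_0$ by the matrices of the blocks, from left to right.

**Lemma 1.** *For any closed set $D$, steps II–IV evaluate the product in (2) in exactly*

$$m+\sum_{W\in D}k+\sum_{W\notin D}\lambda(W) \tag{3}$$

*units, where the sums run over names. The set chosen in step I is closed, and its cost is*

$$C=m+\sum_W\min\{k,\lambda(W)\}\;\le\;\min\{n,\;m+kg\}. \tag{4}$$

*Proof.* Since $D$ is closed, the parent of a deleted node is also deleted. We may therefore delete from the top down, so that each deletion removes a root and turns one tree into two. This leaves $m+\sum_{W\notin D}\lambda(W)$ blocks.

The blocks spell $X$, and each root is a letter or a name in $D$. By associativity, step IV evaluates the product in (2), at one unit per block. Step II costs $k$ units per name in $D$. This proves (3).

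For a rule $W\to UV$, every node named $W$ has its own children labeled $U$ and $V$. Hence $\lambda(U),\lambda(V)\ge\lambda(W)$, and the set in step I is closed. It takes the smaller of $k$ and $\lambda(W)$ for every name, so it minimizes (3). Taking $D=\emptyset$ costs $n$, since the blocks are then the letters. Taking all names costs $m+kg$. □

Thus the algorithm saves exactly $\sum_W\max\{0,\lambda(W)-k\}$ units over VA, whatever the value of $k$.

**Time and Space Complexity Analysis.** Note that $m+g\le C$. To compute $\lambda$, first count the root labels. Then scan the rules with parents first, adding $\lambda(W)$ to $\lambda(U)$ and to $\lambda(V)$. Step III expands the roots recursively, in constant time per root or deleted node. The stored forest mentions at most $m+2g\le2C$ letters, so their matrices take $O(k^2C)$ time to form.

The total time is therefore $O(k^2C)$. The matrices of step II occupy $O(k^2g)$ space.

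**Recovering the Path.** When $\oplus=\max$, record a maximizing index for each entry of each product. Start from a best final state and follow the indices of step IV backwards. This gives the states at all block boundaries. Once the states at the two ends of an internal node are known, the index recorded in step II gives the state between its children. Descending through the blocks thus yields a path of weight $Z$ in $O(n)$ time.

Running step IV from the right accelerates the backward algorithm in the same way. As in [8], intermediate vectors are obtained only at block boundaries. Step IV can also be run in parallel: multiplying the block matrices along a balanced tree takes $O(\log n)$ rounds of independent products, at $O(k)$ units per block.

## 4 Acceleration via Byte Pair and Run-length Encoding

**Byte Pair Encoding.** A BPE of $X$ is a string of $n'$ symbols, together with rules that define each new symbol as a pair of earlier ones. The string and the rules reachable from it are a stored parse forest with $m=n'$. By (4),

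$$C\le n'+kg.$$

**Run-length Encoding.** Use the names $\sigma^{2^j}$, with rules $\sigma^{2^j}\to\sigma^{2^{j-1}}\sigma^{2^{j-1}}$. At most $|\Sigma|\log n$ of them occur. Cut each run according to the binary expansion of its length, and take the pieces as roots. If the run lengths are $\ell_1,\dots,\ell_{n'}$, concavity of the logarithm gives

$$m\le\sum_i(1+\log\ell_i)\le n'\log 2r.$$

The sum is also at most $n$, and the roots can be listed in time proportional to it. By (4),

$$C\le n'\log 2r+k|\Sigma|\log n.$$

For the offline version of either scheme, compute the matrices of all possible names in advance and let $D$ contain every name. By (3), decoding a sequence then costs $m$ units. The speedups are $\Omega(r)$ and $\Omega(r/\log 2r)$.

## 5 Acceleration via LZ78 Parsing

LZ78 [13] cuts $X$ into $n'$ *LZ-words*. Each is a letter, or an earlier LZ-word followed by a letter. They are distinct, except that the last may repeat an earlier one.

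This is already a parse forest. Its roots are the LZ-words, and its names are the LZ-words of length at least two. So $m=n'$ and $g\le n'$, and (4) gives

$$C\le\min\{n,\;(k+1)n'\}.$$

The usual count bounds $n'$. Put $t=\frac12\log_{|\Sigma|}n$. There are at most $2|\Sigma|^t=2\sqrt n$ nonempty strings of length at most $t$, and at most $n/t$ LZ-words are longer than $t$. Hence

$$n'\le 2\sqrt n+1+n/t=O(n/\log_{|\Sigma|}n).$$

For a fixed alphabet, the speedup is $\Omega(\max\{1,\frac{\log n}{k}\})$ and the space is $O(k^2n/\log n)$.

Here $\lambda(W)$ is the number of LZ-words with prefix $W$, so step I is the selection rule of [8, Section 5.1]. Step III leaves the rest of each LZ-word as single letters. Parsing that rest again could only reduce the number of blocks, and the bounds do not require it.

All claims of Theorem 1 other than those on training are now proved.

## 6 The Training Problem

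We obtain the training counts from the computation of $Z$ itself. A *program for $Z$* is a sequence of binary operations $\times$ and $\oplus$, applied to parameters and earlier results, whose last result is the polynomial $\sum_s w(s)$ when $\oplus$ is read as $+$.

**Lemma 2.** *Given a program for $Z$ with $T$ operations, and parameters with $Z>0$, the counts of Viterbi training and of Baum-Welch training can be computed in $O(T)$ time and space.*

*Proof.* Run the program, with $\max$ for Viterbi training and with $+$ for Baum-Welch, and keep all results.

For the analysis, expand each result into a list of monomials. A parameter is a single monomial, $u\oplus u'$ joins two lists, and $uu'$ lists all pairwise products. The value of a result is the $\oplus$ of the values of its monomials. The list of $Z$ consists of the monomials $w(s)$.

For each $u$ of positive value, define a vector $c(u)$ indexed by the parameters. For Baum-Welch, it is the mean of the exponent vectors in the list of $u$, weighted by the values of the monomials. For Viterbi training, it is the exponent vector of one monomial of largest value. By Section 2, the required counts are coordinates of $c(Z)$. We have

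$$c(uu')=c(u)+c(u'),\qquad c(u\oplus u')=\alpha\,c(u)+(1-\alpha)\,c(u'), \tag{5}$$

with $\alpha$ chosen as follows.

- For Baum-Welch, $\alpha=u/(u+u')$. The first identity holds because weights multiply while exponents add. The second is the formula for the weighted mean of two joined lists.
- For Viterbi training, $\alpha=1$ if $u\ge u'$, and $\alpha=0$ otherwise. Then (5) specifies, inductively, which largest monomial is taken.

Terms with coefficient zero are omitted. Consequently, if the result on the left of (5) is positive, so is every operand that appears on the right.

Now start from the expression $1\cdot c(Z)$ and substitute (5) for the operations from last to first. We store only one scalar coefficient for each result or parameter, so each substitution takes constant time. At the end only parameters remain. Their vectors $c$ are the standard basis vectors, so their coefficients are the coordinates of $c(Z)$. Parameters that the program never reads have count zero. □

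### 6.1 Training on a compressed sequence

Forming the letter matrices, performing steps II and IV, and taking the final $\oplus$ in (2) is a program for $Z$ with $O(k^2C)$ operations. Lemma 2 gives the counts in $O(k^2C)$ time. Normalizing them fits within the same bound, since at most $2C$ distinct letters occur.

The bounds on $C$ from Sections 3–5 now complete the proof of parts 1–3 of Theorem 1, for both training methods. The workspace for training is proportional to its running time.

### 6.2 Baum-Welch training with a given repeat

Let $W$ have length $\ell$. Place the same binary tree, with $\ell-1$ distinct names, over each given occurrence of $W$. Leave every other letter as a one-node tree, and let $D$ contain all the names.

The resulting program spends $O(\ell k^3)$ operations on $M(W)$, and $O(k^2)$ on each occurrence and on each uncovered letter. By Lemma 2, a Baum-Welch iteration has the same cost up to a constant factor. This proves part 4 and completes the proof of Theorem 1. □
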